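# Local Differentially Private Heavy Hitters in Skewed and Adaptive Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, $O(k)$ counters can track every count of a stream up to error $T/k$, where $T$ is the number of occurrences outside the $k$ most frequent items. This holds even if the stream reacts to what the server publishes. Published protocols under local differential privacy (LDP) offer less. The $O(k)$-counter scheme of Li et al. has an error bound only for items it has already recorded. Hash-based protocols use more counters and need the data to be independent of their public hash functions.

We present LRR, an $\epsilon$-LDP scheme with a deterministic server that stores $O(k)$ words. Let $d$ be the domain size and $\epsilon\le1$. With probability $1-\beta$, its error on all items at all times $t$ is
$$\frac Tk+O\left(\frac{\sqrt{t\log(d\log(2t)/\beta)}+m}{\epsilon}\right).$$
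The bound holds against an adversary who sees the server's entire memory, chooses each item accordingly, and forges $m$ reports. All three terms are necessary when $t$ is polynomial in $d$ and $k\le\sqrt d$. The main idea is to rewrite the items' binary labels repeatedly, so that frequent items become cheap to isolate.

## 1 Introduction

Services that publish trending videos, queries or products must find the frequent items of a stream over a very large domain. The server cannot afford a counter per item, and users do not want to reveal what they watched or bought. Such streams have two further features. They are *skewed*: a few hot items carry much of the mass. They are also *adaptive*: a published list changes what users choose next, and some participants try to manipulate it.

As far as memory is concerned, both features are well understood. With $O(k)$ counters, the Misra–Gries algorithm [21] has error $T/k$, where the *tail* $T$ is the total count outside the Top-$k$ items [7]. On skewed data this is polynomially smaller than $t/k$. The algorithm is deterministic, so adaptivity does not affect it.

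As far as privacy is concerned, the optimal error is $\Theta(\sqrt{t\log(d/\beta)}/\epsilon)$, and it is attained with $\tilde O(\sqrt t)$ memory [4, 5, 8, 25]. A narrower private sketch has a tail bound, at a cost of $\Theta(k\log(d/\beta))$ counters. These guarantees assume that the data does not depend on the public hash functions.

Li et al. [20] asked for a private protocol with only $O(k)$ counters, and allowed the server to post its state on a bulletin board. Their main theorem, for the scheme BDR, bounds the underestimate of one hot item by
$$\left(3\sqrt{\frac{t\log(3/\beta)}2}+\alpha t\right)\frac{(e^{\epsilon_1}+1)(e^{\epsilon_2}+k-1)}{e^{\epsilon_1}(e^{\epsilon_2}-1)},\qquad \epsilon_1+\epsilon_2=\epsilon. \tag{1}$$
The probability of this bound depends on $\alpha$, $\beta$ and the mass of the lighter items. For $\epsilon\le1$ the second factor is $\Omega(k/\epsilon)$. As the authors point out, the analysis omits whatever an item loses before it is recorded. It therefore does not show that the hot items are found. Two obstacles stand in the way of a complete guarantee.

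*Challenge (1): Public Hash Functions.* Users must know how to encode their items, so the encoding cannot be hidden from the stream. A fixed sketch with $r$ counters then has error $\Omega(t/\sqrt r)$.

*Challenge (2): The Cost of Isolating an Item.* A private report is too noisy to name an item. The server can instead narrow down a heavy prefix bit by bit. It must then keep watching every branch that it did not follow, which takes $\log d$ counters per hot item.

**Contribution.** We overcome both obstacles in the bulletin-board model of [20].

- We design LRR, which has the tail bound of Misra–Gries and the optimal privacy noise in $O(k)$ words (Theorem 4.3). The bound is two-sided, covers every item at every time, and needs no warm-up data.
- The bound holds on fully adaptive streams and with forged reports. On adaptive streams, the protocols of [4, 8, 25] have error $\tilde\Omega(t^{3/4})$ (Theorem 3.1). With the same memory, LRR has error $\tilde O(t^{1/2})$.
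- We show that each term of the bound is necessary (Section 5).

The table compares the guarantees for $\epsilon\le1$ and $t\le d^{O(1)}$, without forgeries and up to constant factors. Here $L=\log(d/\beta)$.

| Protocol | Words | Error | Streams | Board |
|---|---|---|---|---|
| Misra–Gries, not private [7, 21] | $k$ | $T/k$ | adaptive | – |
| BDR [20] | $k$ | (1), once recorded | fixed | yes |
| Optimal-error protocols [8, 25] | $\tilde O(\sqrt t)$ | $\sqrt{tL}/\epsilon$ | fixed | no |
| Private sketch of width $O(k)$ | $kL$ | $T/k+\sqrt{tL}/\epsilon$ | fixed | no |
| **LRR** | $k$ | $T/k+\sqrt{tL}/\epsilon$ | adaptive | yes |

## 2 Preliminaries

### 2.1 Problem Statement

The domain $\Omega$ has size $d\ge2$, and $1\le k\le d$. One report arrives at each timestamp $t=1,2,\dots$.

Before each timestamp, an adversary sees the whole past, including the server's memory and all earlier coins. It then does one of two things:

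- It gives an item $v_t$ to an honest user, who reads the bulletin board and randomizes $v_t$ with fresh coins.
- It *forges* a report, which may be any element of the report space.

Let $f_t(x)$ be the number of honest occurrences of $x$ up to time $t$, and let $m_t$ be the number of forgeries. The tail is
$$T_k(t)=\min_{|H|=k}\ \sum_{x\notin H}f_t(x).$$
On request, the server lists $O(k)$ items with estimates $\hat f_t(x)$. Unlisted items have estimate $0$. The *error* is $\max_x|\hat f_t(x)-f_t(x)|$.

A word has $O(\log(dt))$ bits, and we assume that the parameters fit in a word. The board counts toward the server's memory. We write $\log$ for $\log_2$ and $z^+$ for $\max(z,0)$.

### 2.2 Privacy Definitions

**Definition 2.1** ([18]). A randomizer $\mathcal M$ is *$\epsilon$-LDP* if $\Pr[\mathcal M(v)\in S]\le e^\epsilon\Pr[\mathcal M(v')\in S]$ for all items $v,v'$ and all sets $S$.

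As in [20], privacy is at the event level. Each report must come from an $\epsilon$-LDP randomizer, which may depend on the board.

### 2.3 LDP Mechanism

We use one-bit Hadamard response [4, 25]. Put $\gamma=(e^\epsilon-1)/(e^\epsilon+1)$. On input $j\in\{0,1\}^b$, the randomizer $\mathrm{HR}(j)$ draws a uniform $a\in\{0,1\}^b$. It sets $y=(-1)^{\langle a,j\rangle}$, negates $y$ with probability $(1-\gamma)/2$, and outputs $(a,y)$. For every $j'$,
$$\mathbb E\left[y(-1)^{\langle a,j'\rangle}\right]=\gamma\cdot\mathbf 1[j'=j]. \tag{2}$$

### 2.4 Space-Saving Data Structure

We use the batch form of Misra–Gries [2]. The *table* holds at most $K$ items with positive values. To *merge* a batch of positive values into it, first add them to the entries of their items, creating entries as needed. If there are now more than $K$ entries, subtract the $(K+1)$-st largest value from all entries and delete those that are no longer positive. The subtracted value is called the *decrement*.

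## 3 Heavy Hitters Tracking on Adaptive Streams

### 3.1 Overview

We keep the three components of [20]. RANDOMIZE runs on the user's side, INSERT updates the server's state, and RESPONSE publishes the estimates. We first show that RANDOMIZE cannot rely on a fixed low-dimensional encoding.

### 3.2 A Baseline Scheme: Fixed Sketches

**Algorithms.** Call a protocol a *fixed sketch of dimension $r$* if it has two properties:

- Its public coins determine vectors $\phi(x)\in\mathbb R^r$ before the first timestamp.
- The law of each honest report, given the past, is a linear function of $\phi(v_t)$.

Randomizing the bucket of $v_t$ in one of $R$ hash tables of width $w$ gives dimension $Rw$. The hash-based protocols of [4, 8, 25] have this form with $r=\tilde O(\sqrt t)$.

**Theoretical Analysis.** The known obstruction to deterministic linear sketches [22] carries over to this setting.

**Theorem 3.1.** *For every fixed sketch of dimension $r\le d/2$ and every $t$, some adversary that forges nothing causes error at least $\frac12\lfloor t/\sqrt r\rfloor$ with probability at least $1/4$.*

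*Proof.* A vector in the kernel of $\phi$ yields two item distributions with the same report law. See Appendix A.1. ∎

**Problems with a Growing Trie.** The natural alternative is to count prefixes and to split a prefix when its counter reaches a threshold [26]. This needs no hashing, but $k$ hot items can create $\Theta(k\log(d/k))$ live prefixes. Restarting the trie frees their counters and loses all progress.

## 4 LRR (Label-Recoding Randomization)

LRR restarts the trie without losing progress. Before each restart, it gives shorter labels to the items in the deep leaves. Only the *shape* of the old trie is needed to compute the new labels, and a shape takes $O(k)$ bits.

Let $K=2^\kappa$ be the least power of two with $K\ge200k$. Put $u=\max\{\kappa,\lceil\log d\rceil\}$, which is $O(\log d)$, and pad $\Omega$ to $\{0,1\}^u$.

**Labels and Cells.** Time is divided into *phases*, and each phase into at most $u$ *rounds*. Every item has a binary *label*. At the start of a phase, the label of $x$ is $x$ itself.

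A round starts with $K$ *cells*, namely the strings of length $\kappa$. Each cell $c$ has an integer counter $V_c$, initially $0$. We use the following terms.

- A cell *contains* $x$, written $c\ni x$, if it is a prefix of the label of $x$.
- A cell is a *singleton* if it equals a label. Otherwise it is *shared*.
- To *split* a shared cell $c$ is to replace it by $c0$ and $c1$, with zero counters.
- The *rank* of a cell is its position among the current cells in lexicographic order, counted from $0$ and written with $\kappa+1$ bits.

After $K$ splits there are exactly $2K$ cells. To *recode* is to change each label $cw$, where $c$ is a cell, into $\mathrm{rank}(c)\,w$.

For example, take $K=2$ and split $1$ and then $10$. The cells $0,100,101,11$ have ranks $00,01,10,11$. The label $1011$ shrinks to $101$, while $0110$ grows to $00110$.

Labels are never stored. The board shows the shapes of the tries of the current phase, and each user computes a label from them.

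**Algorithms.** Phase $i=0,1,\dots$ has a length limit $n_i$, a noise allowance $\nu_i$ and a split threshold $\theta_i$:
$$n_i=u4^i,\qquad \Lambda_i=4u+\ln\frac{(i+1)(i+2)}\beta,\qquad \nu_i=\sqrt{2n_i\Lambda_i},\qquad \theta_i=\left\lceil\frac{8\nu_i}u\right\rceil .$$

> **Algorithm 1: LRR (RANDOMIZE)**
> 1. From the board, compute the label of $v_t$ and the cell $c$ that contains $v_t$.
> 2. Send $\mathrm{HR}(\mathrm{rank}(c))$.

> **Algorithm 2: LRR (INSERT)**, on a report $(a,y)$ in phase $i$
> 1. Add $y(-1)^{\langle a,\mathrm{rank}(c)\rangle}$ to $V_c$ for every cell $c$.
> 2. If the number of reports in this phase is a multiple of $\theta_i$, *inspect* the counters: while there are fewer than $2K$ cells and some shared cell has $V_c\ge\theta_i$, split the first such cell.
> 3. If there are $2K$ cells, or the phase has received $n_i$ reports, end the round:
>    - Merge the positive counters of the singleton cells into the table, each under its item.
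>    - If this was the $u$-th round, or the phase has received $n_i$ reports, start phase $i+1$. Otherwise recode and start a new round.

> **Algorithm 3: LRR (RESPONSE)**
> 1. Copy the table, and add $V_c^+$ to the item of each current singleton cell $c$.
> 2. Publish these values divided by $\gamma$.

The table persists across phases. Singleton cells are never split, so an isolated hot item does not hasten the end of the round, however often it occurs. This is why the error depends only on the tail.

**Theoretical Analysis.** The key fact is that the length of an item's label pays for all the splits that the item sees. Cells of different rounds are regarded as distinct.

**Lemma 4.1.** *At all times, each item lies in exactly one current cell, each cell contains an item, and a singleton cell contains exactly one. Labels have at most $2u$ bits. During one phase:*

1. *at most $3Ku$ cells are created;*
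2. *each item lies in at most $3u$ of them, and at most $2u$ of those are split.*

*Proof.* Identify a finite string with the set of its infinite extensions. We maintain the invariant that the labels partition $\{0,1\}^\infty$ and refine the partition into cells. This holds at the start of a phase because $u\ge\kappa$. Splitting a cell that is not a label preserves it.

At a recoding, the ranks are all $2K$ strings of length $\kappa+1$. Recoding is therefore a bijection of $\{0,1\}^\infty$ that maps old labels onto new labels. The new labels have more than $\kappa$ bits, so they refine the initial cells of the next round.

A round creates at most $K+2K$ cells, which proves (1). Now fix $x$, and let $s_j$ be the number of cells containing $x$ that are split in round $j$. The last cell of $x$ in that round has length $\kappa+s_j$. Recoding thus changes the length of its label by $1-s_j$.

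In round $r\le u$, the label has length $u+(r-1)-\sum_{j<r}s_j\le2u$. This length is at least $\kappa+s_r$, so $\sum_{j\le r}s_j\le2u$. The number of cells containing $x$ is $\sum_{j\le r}(s_j+1)\le3u$. ∎

**Theorem 4.2.** *LRR satisfies $\epsilon$-LDP. On every sequence of reports, the server stores $O(k)$ words and processes the first $t$ reports with $O(t+k^2\log^3(dt))$ word operations. A user reads $O(k\log d)$ bits and sends $\kappa+2$ bits.*

*Proof.* For any board and any item, each report has probability $(1\pm\gamma)/(4K)$, and $(1+\gamma)/(1-\gamma)=e^\epsilon$. The costs are verified in Appendix A.2. ∎

Our main result is the following error bound.

**Theorem 4.3.** *Let $\epsilon>0$ and $\beta\in(0,1)$, and put $L_t=4u+\ln\big((2+\log t)^2/\beta\big)$. Against every adversary, with probability at least $1-\beta$, the following holds for all $t\ge1$ and all $x\in\Omega$:*
$$|\hat f_t(x)-f_t(x)|\ \le\ \frac{T_k(t)}k+500\cdot\frac{e^\epsilon+1}{e^\epsilon-1}\left(\sqrt{tL_t}+m_t\right).$$

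*Proof.* By Lemma 4.1, an item loses $O(u\theta_i)=O(\nu_i)$ counter units to shared cells in phase $i$. These losses grow geometrically, so it suffices to bound $\nu_i$ for the last completed phase.

If that phase reached its length limit, then $\nu_i=O(\sqrt{tL_t})$. Otherwise it made $Ku$ splits, and at most $2ku$ of them involved a Top-$k$ item. The rest were caused by the tail, by noise or by forgeries, which again bounds $\nu_i$. Appendix A.3 gives the full proof. ∎

**Corollary 4.4.** *Let $\epsilon\le1$ and fix $s>1$. Suppose that nothing is forged and that the $j$-th largest count at time $t$ is $O(tj^{-s})$ for every $j$. On the event of Theorem 4.3, the error is $O(t/k^s+\sqrt{tL_t}/\epsilon)$.*

*Proof.* The tail is $T_k(t)=O(tk^{1-s})$. ∎

On such Zipfian streams, $O(1+(\epsilon^2t/L_t)^{1/(2s)})$ words suffice to reach the privacy noise. For $s=2$ this is about $t^{1/4}$ words, whereas a bound of the form $t/k$ calls for about $t^{1/2}$.

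## 5 Optimality Evaluation

The bounds of this section hold for all protocols, with or without a board. They adapt standard arguments.

### 5.1 The Tail Term

**Theorem 5.1.** *Let $g_1\ge\dots\ge g_d\ge0$ be integers with sum $t$. Suppose that $2j<d$, $g_j>0$ and $g_{2j+1}\le g_j/2$. Consider a protocol, private or not, whose error is below $g_j/4$ with probability at least $1/2$ on every fixed stream with these sorted counts. Its server needs at least $j\log\frac d{4j}-1$ bits.*

*Proof.* The output nearly determines the Top-$j$ set. See Appendix A.4. ∎

Suppose that $t\le d^{O(1)}$, $k\le\sqrt d$ and $d$ is large. Then $O(k)$ words are $O(k\log d)$ bits. For $j=Ck$ with a large constant $C$, error below $g_j/4$ is therefore impossible.

If the stream has $k$ large counts, $j-k$ equal smaller counts and nothing else, this gives error $\Omega(T_k(t)/k)$. For Zipfian counts it gives $\Omega(t/k^s)$, which matches Corollary 4.4.

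### 5.2 The Privacy and Forgery Terms

**Theorem 5.2.** *Let $\epsilon\le1$ and $\beta\le1/16$, and fix $t$ and $m$. Suppose that an $\epsilon$-LDP protocol satisfies $\Pr[m_t\le m\text{ and the error at time }t\text{ exceeds }\Delta]\le\beta$ against every adversary that uses at most two distinct items. Then*
$$2\Delta+1=\Omega\left(\min\left\{t,\ \frac{\sqrt{t\log(d/\beta)}+m}\epsilon\right\}\right).$$

*Proof.* We plant a second item at a low rate, following [5, 8] for the privacy term and [10] for the forgery term. See Appendix A.5. ∎

These streams have no tail when $k\ge2$. Moreover, $L_t=O(\log(d/\beta))$ when $t\le d^{O(1)}$. In the regime above, no term of Theorem 4.3 can therefore be improved by more than a constant factor, as long as it is below $t$.

## 6 Discussion

### 6.1 System Parameters

**Interaction.** Like BDR, LRR needs a board of $O(k\log d)$ bits. The protocols of [4, 8, 25] need no board, and their users do less work. We do not know whether Theorem 4.3 can be achieved without interaction.

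**Constants and Privacy Budget.** We have not tuned the constants and report no experiments. Theorem 4.3 holds for every $\epsilon$, but we claim optimality only for $\epsilon\le1$.

### 6.2 Extensions

**Counts Since Recording.** Bound (1) concerns only the occurrences of one item after it is recorded. That quantity can be tracked alongside LRR. Each user spends half of the budget on $\mathrm{HR}(v_t)$. For each table entry, the server sums the estimates given by (2) from the time of entry, at a cost of $O(k)$ operations per report.

For a fixed item, the error of this sum is a difference of two values of one martingale with increments $O(1/\epsilon)$, where $\epsilon\le1$. By the maximal Azuma–Hoeffding inequality, it is $O(\sqrt{t\log(2/\beta)}/\epsilon)$ with probability $1-\beta$. This removes both the factor $k$ and the term $\alpha t$ from (1).

**Other Norms.** On fixed streams, a private Count Sketch has an $\ell_2$ tail bound, which is stronger than ours when the tail is flat. We leave open whether a protocol with small memory can achieve it against our adversary.

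## 7 Related Work

**Differentially Private Heavy Hitters.** The closest work is that of Li et al. [20], whose model we use. The optimal local error was established in [4, 5, 8, 25]. Private sketches are studied in [11, 16], and forged reports by Cheu, Smith and Ullman [10]. Counter-based summaries have been made private when the party holding the counters sees raw items [9, 13, 19]. For some other streaming problems, privacy provably requires more memory [12].

**Tracking Heavy Hitters in Data Streams.** Our charging of decrements to the tail follows Berinde et al. [7]. Threshold splitting appears in Zhang et al. [26] and is related to the q-digest [23]. Adaptive streams were formalized in [6], and our adversary is the white-box adversary of [3].

**Coding and Search with Feedback.** Replacing a variable-length leaf by its fixed-length index is the parsing step of Tunstall codes [24]. Using feedback to magnify likely candidates goes back to Horstein [14]. It also underlies noisy binary search [17], which has been applied to locally private quantiles [1]. Our contribution is to iterate such recodings so that many items are sought at once, with $O(1)$ stored bits per split.

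## 8 Conclusion

LRR carries the tail bound and the robustness of Misra–Gries over to local differential privacy, in the same $O(k)$ words. The additional error is what privacy and forged reports force on every protocol, up to the $\log\log t$ term in $L_t$. Removing the board and obtaining an $\ell_2$ bound remain open.

## A Appendices

We use three standard facts.

- *Hoeffding's lemma.* If $X\in[-1,1]$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for all real $\lambda$.
- *Ville's inequality* (see [15]). A nonnegative supermartingale that starts at $1$ ever reaches $A$ with probability at most $1/A$.
- *Binomial medians.* A binomial variable is at least the floor of its mean with probability at least $1/2$.

### A.1 Proof of Theorem 3.1

Fix the public coins and any $2r$ items. Let $P$ be the orthogonal projection of $\mathbb R^{2r}$ onto $\{z:\sum_v z_v\phi(v)=0\}$. Its trace is at least $r$, so $P_{xx}\ge1/2$ for some $x$. The vector $z=Pe_x$ satisfies
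$$z_x=\|z\|_2^2\ge\tfrac12,\qquad \|z\|_1\le\sqrt{2rz_x}.$$

The total mass of a report's law is linear in $\phi(v)$ and equals $1$ for every $v$. Hence $\sum_vz_v=0$, and $\mu_\pm=2(\pm z)^+/\|z\|_1$ are probability distributions. They give $\phi$ the same mean. Also $\mu_-(x)=0$ and $\mu_+(x)\ge\sqrt{2z_x/r}\ge1/\sqrt r$.

Consider the two adversaries that draw items independently from $\mu_+$ and from $\mu_-$. They induce the same law on the public coins and reports. Put $j=\lfloor t/\sqrt r\rfloor$, and let $q$ be the common probability that $\hat f_t(x)\ge j/2$.

Under $\mu_-$, the error is at least $j/2$ with probability at least $q$. Under $\mu_+$, we have $f_t(x)\ge j$ with probability at least $1/2$, so the error is at least $j/2$ with probability at least $1/2-q$. One of these two probabilities is at least $1/4$. ∎

### A.2 Proof of Theorem 4.2

**Memory.** A round's trie is a forest with $K$ roots and at most $3K$ nodes. List its nodes in preorder, with one bit per node to say whether it was split. The board then has $O(Ku)$ bits.

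Cells and labels have at most $2u$ bits by Lemma 4.1. Counters and table values have absolute value at most $t$. There are at most $2K$ current cells, and the table has at most $3K$ entries even during a merge. The total is $O(k)$ words.

**Computing labels.** One scan of a shape finds the leaf that is a prefix of a given label, or the leaf of a given rank. A recoding or its inverse therefore takes $O(K)$ operations and $O(1)$ extra words. A user applies the recodings in order.

To test whether a new cell is a singleton, the server applies the inverses in reverse order. The cell is the label of $x$ exactly when every inverse receives at least $\kappa+1$ bits and the final result is the $u$-bit string $x$. This takes $O(Ku)$ operations per cell, and so $O(K^2u^2)$ per phase. The merges cost no more than this.

**Counters.** Ranks change only at inspections and at the ends of phases. In between, the server just adds $y$ to entry $a$ of an array of length $2K$. When the counters are needed, one fast Hadamard transform carries out the pending instances of Step 1 in $O(K\log K)$ operations.

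We have $\theta_i\ge2^i$. Up to time $t$, phase $i$ thus has at most $\min(t,u4^i)/2^i$ inspections, for a total of $O(\sqrt{tu})$. They cost $O(K\log K\sqrt{tu})=O(t+K^2u^3)$ operations.

Finally, a completed phase $i$ has received either $n_i$ reports or at least $\theta_i$ reports. Hence
$$2^i\le t\quad\text{for every phase } i \text{ completed by time } t. \tag{3}$$
There are therefore $O(\log 2t)$ phases, and the time bound follows. ∎

### A.3 Proof of Theorem 4.3

We have $u\le\nu_i$ and $\Lambda_i\le\Lambda_{i+1}\le2\Lambda_i$. Therefore
$$8\nu_i\le u\theta_i\le9\nu_i,\qquad 2\nu_i\le\nu_{i+1}\le3\nu_i,\qquad \sum_{i\le I}\nu_i\le2\nu_I. \tag{4}$$

A cell *lives* from its creation until it is split or its round ends. Afterwards we regard its counter as frozen. Write
$$V_c=\gamma F_c+N_c+B_c .$$
Here $F_c$ is the number of honest timestamps during the life of $c$ whose item lies in $c$. The term $B_c$ is the contribution of forged reports, and $N_c$ is the remaining noise.

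Condition on the past and on the adversary's current choice. By (2), an honest report adds a centered $\pm1$-valued variable to $N_c$ for each live cell $c$. A forged report adds $0$.

**Lemma A.1.** *With probability at least $1-\beta$, the following holds for every phase $i$, at every time, and for every item $x$:*
$$\sum_{c\text{ in phase }i,\ c\ni x}|N_c|\le\nu_i,\qquad\qquad \sum_{c\text{ in phase }i}|N_c|\le2K\nu_i .$$

*Proof.* Fix $i$ and condition on the history at the start of phase $i$, if that phase is reached. Put $\beta_i=\beta/((i+1)(i+2))$ and $\lambda=\sqrt{2\Lambda_i/n_i}$.

A *thread* is a set of cells of the phase such that at most one is live at any time, and membership is decided when a cell is created. We use two kinds.

- For each item, the cells containing it form a thread. It has at most $3u$ cells by Lemma 4.1.
- Keep the live cells in $2K$ registers, with each cell staying in one register throughout its life. Each register defines a thread. These threads partition the cells, so on average they have at most $3u/2$ cells.

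For a thread $\tau$, after $s$ reports of the phase, let
$$Z^\tau_s=e^{-\lambda^2s/2}\prod_{c\in\tau}\cosh(\lambda N_c).$$
We freeze this process when the phase ends. A new cell contributes the factor $1$.

A report changes at most one factor, by adding some $\xi$ to its $N_c$. Hoeffding's lemma, applied with $\lambda$ and with $-\lambda$, gives the conditional bound
$$\mathbb E\cosh(\lambda(N_c+\xi))\le e^{\lambda^2/2}\cosh(\lambda N_c).$$
So $Z^\tau$ is a nonnegative supermartingale that starts at $1$. The same holds for the average $\bar Z$ of the $2K$ register processes. No independence between threads is needed.

Apply Ville's inequality to $\bar Z$ and to the $2^u$ item processes. With probability at least $1-\beta_i$, all of them stay below $A=(2^u+1)/\beta_i$. Note that $\ln A+3u\ln2\le\Lambda_i$.

Since $\ln\cosh z\ge|z|-\ln2$ and $\lambda^2s/2\le\Lambda_i$, every thread satisfies
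$$\lambda\sum_{c\in\tau}|N_c|\le\ln Z_s^\tau+|\tau|\ln2+\Lambda_i .$$
For an item thread, the right side is at most $2\Lambda_i=\lambda\nu_i$. This proves the first bound.

Now average the inequality over the register threads. By concavity, the average of $\ln Z^\tau_s$ is at most $\ln\bar Z_s$. The averaged right side is thus again at most $\lambda\nu_i$, which proves the second bound. A union bound over the phases finishes the proof, since $\sum_i\beta_i=\beta$. ∎

The rest of the argument is deterministic. Assume the event of Lemma A.1 and fix $t$. Let $I$ be the phase that receives the $t$-th report. Let $H$ be a Top-$k$ set at time $t$, and write $T=T_k(t)$ and $m=m_t$. All sums range over the cells of phases $0,\dots,I$, with their values at time $t$.

If $I=0$, then $t\le u\le L_t$. Both $f_t(x)$ and $\hat f_t(x)$ lie in $[0,t/\gamma]$, so the error is at most $\sqrt{tL_t}/\gamma$. From now on let $I\ge1$.

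**Step 1: the error of one item.** Let $A_x$ be the sum of $V_c^+$ over the singleton cells of $x$. Let $D$ be the sum of all decrements, and let $D_x\in[0,D]$ be the total value that $x$ has lost to them. Then
$$\gamma\hat f_t(x)=A_x-D_x .$$

Exactly one cell containing $x$ is live at each timestamp. Lemma A.1 and (4) therefore give
$$\sum_{c\ni x}(|N_c|+|B_c|)\le2\nu_I+m .$$
In a singleton cell of $x$, the number $F_c$ counts only occurrences of $x$. Hence $A_x\le\gamma f_t(x)+2\nu_I+m$.

For the other direction, consider a shared cell of phase $i$. Its counter starts at $0$ and is below $\theta_i$ after every inspection that it survives. Inspections are $\theta_i$ reports apart, so $V_c\le2\theta_i$ always.

By Lemma 4.1 and (4), the counters of the shared cells containing $x$ thus sum to at most $\sum_{i\le I}6u\theta_i\le108\nu_I$. It follows that
$$\gamma f_t(x)\le\sum_{c\ni x}\gamma F_c\le\sum_{c\ni x}V_c+2\nu_I+m\le A_x+110\nu_I+m .$$
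Combining the two directions gives
$$\gamma\,|\hat f_t(x)-f_t(x)|\le D+110\nu_I+m. \tag{5}$$

**Step 2: the decrements.** Call a cell *cold* if it contains no item of $H$. Each honest occurrence is counted in exactly one $F_c$, and each forgery affects at most $2K$ cells. Therefore
$$\sum_{c\text{ cold}}F_c\le T,\qquad\sum_c|B_c|\le2Km. \tag{6}$$

At each decrement, at least $K+1$ items lose the full amount, and more than $K-k$ of them are outside $H$. Also $D_x\le A_x$, and the singleton cells of items outside $H$ are cold. By Lemma A.1, (4) and (6),
$$(K-k)D\le\sum_{x\notin H}A_x\le\sum_{c\text{ cold}}V_c^+\le\gamma T+4K\nu_I+2Km .$$
Since $K-k\ge3K/4$, we obtain
$$D\le\frac{2\gamma T}K+6\nu_I+3m. \tag{7}$$

**Step 3: the last completed phase.** Put $i=I-1$. By (3), $\Lambda_i\le L_t$. If phase $i$ received $n_i$ reports, then $n_i\le t$, and so $\nu_i\le\sqrt{2tL_t}$.

Otherwise it had $u$ rounds of $K$ splits each. By Lemma 4.1, at most $2uk$ of the split cells contain an item of $H$. So at least $Ku/2$ cold cells were split, each with $V_c\ge\theta_i$. Summing their counters and using (4), (6) and Lemma A.1 gives
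$$4K\nu_i\le\frac{Ku\theta_i}2\le\gamma T+2K\nu_i+2Km .$$
Hence $\nu_i\le\gamma T/(2K)+m$. In both cases, (4) yields
$$\nu_I\le3\left(\sqrt{2tL_t}+\frac{\gamma T}{2K}+m\right). \tag{8}$$

**Step 4: conclusion.** Substituting (7) and (8) into (5), we get
$$\gamma\,|\hat f_t(x)-f_t(x)|\le\frac{2\gamma T}K+116\nu_I+4m\le\frac{176\,\gamma T}K+493\sqrt{tL_t}+352m .$$
Divide by $\gamma$ and use $K\ge200k$. ∎

### A.4 Proof of Theorem 5.1

For each set $X$ of $j$ items, choose a stream with the given counts in which $X$ receives $g_1,\dots,g_j$. By averaging, we can fix all coins so that the protocol succeeds on at least half of these streams. The output is then a function of the server's state.

On a success, the set $\{x:\hat f_t(x)>3g_j/4\}$ contains $X$. All its members have count above $g_j/2$, so it has at most $2j$ elements. One state can thus serve at most $4^j$ sets $X$. With $S$ bits of memory,
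$$2^S4^j\ge\frac12\binom dj\ge\frac12\left(\frac dj\right)^j .$$
Taking logarithms proves the theorem. ∎

### A.5 Proof of Theorem 5.2

Put $j=\lfloor2\Delta\rfloor+1$. If $j>t$ there is nothing to prove, so let $p=j/t\le1$. Fix an item, called $0$. A *transcript* consists of the server's coins, the public coins and the reports.

Let $P_0$ be the law of the transcript when every user holds $0$. For $v\ne0$, let $P_v$ be its law when each user independently holds $v$ with probability $p$ and holds $0$ otherwise.

Let $E_v$ be the event that $v$ is the only item other than $0$ whose estimate exceeds $\Delta$. In the experiment defining $P_v$, we have $f_t(v)\ge j>2\Delta$ with probability at least $1/2$. Hence $P_v(E_v)\ge1/2-\beta\ge7/16$.

**The privacy term.** The events $E_v$ are disjoint, and each of them is a failure under $P_0$. So some $v$ has $P_0(E_v)\le\beta/(d-1)$.

Given the past, let $Q_0$ and $Q_v$ be the laws of the next report on the two items. The likelihood ratio of that report is $1+p(\mathrm dQ_v/\mathrm dQ_0-1)$. It has mean $1$ under $Q_0$, and by privacy it is within $p(e^\epsilon-1)$ of $1$. Its second moment is therefore at most $1+3p^2\epsilon^2$.

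Multiplying over the timestamps and applying Cauchy–Schwarz gives
$$\frac16\le P_v(E_v)^2\le P_0(E_v)\,e^{3tp^2\epsilon^2}\le\frac\beta{d-1}\,e^{3\epsilon^2j^2/t}.$$
Thus $j\ge\epsilon^{-1}\sqrt{(t/3)\ln\frac{d-1}{6\beta}}=\Omega\big(\sqrt{t\log(d/\beta)}/\epsilon\big)$.

**The forgery term.** Let $m\ge1$. Privacy gives $(1-p)Q_0+pQ_v\ge(1-p\epsilon)Q_0$. This mixture therefore equals $(1-p\epsilon)Q_0+p\epsilon R$ for some law $R$.

Consider the adversary that forges a report from $R$ with probability $p\epsilon$ at each timestamp, and otherwise supplies item $0$. Its transcript has law $P_v$, although $v$ never occurs. It forges $\epsilon j$ reports in expectation. By the hypothesis and Markov's inequality,
$$\frac7{16}\le P_v(E_v)\le\beta+\frac{\epsilon j}m .$$
Hence $j\ge3m/(8\epsilon)$. Since $2\Delta+1\ge j$, the two lower bounds on $j$ prove the theorem. ∎
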